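# The Cost of a Uniform Prior in Likelihood Free Inference with Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Gaussian Locally Linear Mapping (GLLiM) estimator learns a surrogate likelihood by fitting a Gaussian mixture jointly to parameters and simulations. It therefore also has to fit the prior, which is already known. We ask how many experts a uniform prior consumes. On an interval, we prove that the smallest Kullback–Leibler error of a $K$-component Gaussian mixture is $\exp\{-(\kappa+o(1))\sqrt K\}$, where $\kappa^2=2\pi\max_{0\le\vartheta\le\pi/2}\vartheta\cos\vartheta$ and $\kappa=1.8776\ldots$. The same law holds for every positive analytic density on a compact interval. For a linear Gaussian simulator, it gives the exact exponent of the error that the synthetic likelihood step removes from the direct GLLiM posterior. It also forces the Bayesian information criterion to select at least $(\kappa^{-2}-o(1))\log^2N$ experts from $N$ simulations, even when one expert describes the simulator exactly. On a box of any fixed dimension, we show that polylogarithmically many experts are necessary and sufficient for a near-parametric rate in the well-specified case.**

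***Index Terms*—Likelihood Free Inference, Mixture of Experts, Gaussian Mixture Approximation, Root-Exponential Convergence, Order Selection**

## I. Introduction

Forbes, Nguyen and Nguyen [4] replace an intractable likelihood by a Gaussian-gated Mixture of Experts (MoE) learned from simulations, and use it for Bayesian Synthetic Likelihood (BSL) inference. Their theorems concern the maximum conditional likelihood estimator (MCLE). Their computations use the GLLiM estimator of [3], which they regard as a good approximation of the MCLE.

Unlike the MCLE, GLLiM must also describe the distribution of the simulated parameters. In the two moons example of [4], as in many benchmarks [10], this distribution is uniform on a box. A finite Gaussian mixture has no edges, so some experts will be spent on imitating them.

In this work, we determine how many. For a scalar parameter, an error $\epsilon$ costs $(0.2836\ldots+o(1))\log^2(1/\epsilon)$ experts. We then derive the consequences for the bias of GLLiM, for the two posterior approximations compared in [4], and for the number of experts chosen by the Bayesian information criterion (BIC). The main difficulty is the lower bound, which must cover arbitrary weights, means and variances. We obtain it by counting the zeros of a solution of the heat equation below a parabola.

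## II. Joint and conditional estimation

### A. Two estimators and two posteriors

Let the prior $\Pi$ be uniform on $\mathbb T=[0,1]^p$. Any other box reduces to this one by rescaling. A summary $\eta\in\mathbb R^d$ has likelihood $f(\eta|\theta)$, and we simulate *i.i.d.* pairs $(\theta_j,\eta_j)_{j\in[N]}$ from
$$r(\theta,\eta)=1_{\mathbb T}(\theta)f(\eta|\theta).$$
The class $\mathscr M_K$ of [4] consists of the conditional densities
$$\sum_{k=1}^K\gamma_k(\theta)\,\mathcal N(\eta;b_k+A_k\theta,\Sigma_k),\qquad 
\gamma_k(\theta)=\frac{w_k\mathcal N(\theta;c_k,\Gamma_k)}{\sum_l w_l\mathcal N(\theta;c_l,\Gamma_l)}.\tag{1}$$

Write $\mathscr Q_K$ for the mixtures of at most $K$ nondegenerate Gaussians, in a dimension given by the context. The members of $\mathscr M_K$ are the conditionals $q(\eta|\theta)$ of the joint densities $q\in\mathscr Q_K$. The MCLE maximizes $\sum_j\log q(\eta_j|\theta_j)$. GLLiM, with unconstrained covariance structure, maximizes $\sum_j\log q(\theta_j,\eta_j)$. Its population criterion is
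$$\mathrm{KL}(r\|q)=\mathrm{KL}(1_{\mathbb T}\|q_\theta)+\mathbb E_\Pi\,\mathrm{KL}\big(f(\cdot|\theta)\,\|\,q(\cdot|\theta)\big),\tag{2}$$
where $q_\theta\in\mathscr Q_K$ is the marginal of $\theta$. The MCLE sees only the second term.

One joint fit yields two posteriors. The *direct posterior* [5] is $q(\theta|\eta)$, which belongs to $\mathscr Q_K$. The *GLLiM-BSL posterior* [4] is proportional to $1_{\mathbb T}(\theta)q(\eta|\theta)$.

We write $H^2(g,q)=\int(\sqrt g-\sqrt q)^2$. For probability densities, $H^2(g,q)\le\mathrm{KL}(g\|q)$.

### B. Known approximation results

Approximability by finite Gaussian mixtures in Kullback–Leibler divergence is studied in [13]. The rates available over smoothness classes are polynomial in $K$, both for mixtures [9], [14] and for MoEs [15]. Ma, Wu and Yang [11] determine the required number of components, up to constants, when the target is itself a Gaussian location mixture and all components share its variance. Such targets have no edges.

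Root-exponential rates originate in rational approximation, with Newman [12] and Stahl [19]. They arise from exponential clustering at a singularity [20]. The closest result to ours is the recent theorem of [18] on *signed* sums of $K$ Gaussians in the uniform norm. For a piecewise analytic target whose first unmatched derivative at the $i$th join has order $m_i$, the best error is
$$\exp\Big\{-\Big(\pi\big(\textstyle\sum_i m_i^{-1}\big)^{-1/2}+o(1)\Big)\sqrt K\Big\}.$$

That theorem does not determine the rate for mixtures. Heuristically, a jump scales in $L^2$ like a singularity of order $1/2$, which would suggest a squared error of $e^{-\pi\sqrt K}$ for the uniform density. We show that the exponent for mixtures is smaller. With positive weights, mass that escapes from $\mathbb T$ cannot be cancelled, so the components must become narrower as the accuracy increases.

## III. The cost of the prior

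### A. Sharp approximation rate

Call a probability density $g$ *regular* if it vanishes outside $\mathbb T$ and agrees on $\mathbb T$ with a positive function that is real analytic near $\mathbb T$. The uniform prior is regular, and so is its posterior under any likelihood of the form (1). Define
$$E_K(g)=\inf_{q\in\mathscr Q_K}\mathrm{KL}(g\|q).$$
Let $\vartheta_*=0.8603\ldots$ be the root of $\vartheta\tan\vartheta=1$ in $(0,\pi/2)$, and put
$$c_*=\vartheta_*\cos\vartheta_*=\max_{0\le\vartheta\le\pi/2}\vartheta\cos\vartheta,\qquad \kappa=\sqrt{2\pi c_*}=1.8776\ldots.$$

**Theorem 1** (Sharp rate)**.** *Let $p=1$ and let $g$ be regular. As $K\to\infty$,*
$$\log E_K(g)=-\kappa\sqrt K+O(K^{5/12}).$$
*The same expansion holds for $\log\inf_{q\in\mathscr Q_K}H^2(g,q)$.*

The constant can be understood as follows. Suppose that the desired error is $e^{-L}$. At distance $e^{-s}$ from an endpoint, the tolerable relative error is $e^{-\ell}$, with $\ell=L-s$. To keep enough of its mass inside, a component there needs a standard deviation of at most about $e^{-s}/\sqrt{2\ell}$. Components this narrow add up to a sufficiently flat function only if there are $\ell/\kappa^2$ of them per unit of $s$. Integrating over $s\in[0,L]$ at both endpoints gives $K\approx L^2/\kappa^2$.

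### B. Several parameters

**Theorem 2** (Boxes)**.** *Let $p\ge2$ and let $g$ be regular. There are $c,C>0$ such that, for all large $K$,*
$$\exp\{-CK^{2/(3p)}\}\le\inf_{q\in\mathscr Q_K}H^2(g,q)\le E_K(g)\le\exp\{-cK^{1/(2p)}\}.$$

Thus, the cost remains a power of $\log(1/\epsilon)$, with an exponent between $3p/2$ and $2p$. By (2), the lower bounds in Theorems 1 and 2 apply to the joint GLLiM fit of every simulator.

### C. The population GLLiM fit

We now adopt the well-specified setting of [4, Thm. 2]. We assume that $f$ has the form (1), with $K^0$ distinct experts $(b_k,A_k,\Sigma_k)$ and positive weights. The population MCLE then equals $f$ for every $K\ge K^0$.

**Theorem 3** (Bias of GLLiM)**.** *The divergence $\mathrm{KL}(r\|q)$ attains its minimum over $\mathscr Q_K$. Let $q_K$ be any minimizer.*

*(a) If $K^0=1$, then $q_K(\eta|\theta)=f(\eta|\theta)$, so the GLLiM-BSL posterior is exact for every $K$. If also $p=1$, the direct posterior satisfies*
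$$\log\mathbb E_r\,\mathrm{KL}\big(r(\cdot|\eta)\,\|\,q_K(\cdot|\eta)\big)=-\kappa\sqrt K+O(K^{5/12}).$$

*(b) If $K$ is not a multiple of $K^0$, then $\mathbb E_\Pi\,\mathrm{KL}\big(f(\cdot|\theta)\|q_K(\cdot|\theta)\big)>0$.*

*(c) For all large $K$, the divergence in (b) is at most $\exp\{-\kappa\sqrt{K/K^0}+O(K^{5/12})\}$ if $p=1$, and at most $\exp\{-cK^{1/(2p)}\}$ if $p\ge2$.*

The lower bound in (a) uses only that the approximate posterior belongs to $\mathscr Q_K$. It therefore also holds for mixture density networks [16] with $K$ Gaussian components, however large the network.

### D. Order selection and convergence rates

Let $\mathscr Q_{K,N}\subset\mathscr Q_K$ contain the joint mixtures whose means have norm at most $N^3$ and whose covariance eigenvalues lie in $[N^{-3},N^3]$. Let $(\hat K,\hat q)$ be a global maximizer of
$$\sum_{j=1}^N\log q(\theta_j,\eta_j)-\lambda_NK,\qquad K\le K_{\max},\quad q\in\mathscr Q_{K,N}.\tag{3}$$
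BIC is the case $\lambda_N=\frac14(p+d+1)(p+d+2)\log N$.

**Theorem 4** (Selected number of experts)**.** *Let $f$ be as in Section III-C. Assume that $0\le\lambda_N\le N^{o(1)}$ and $(\log N)^{2p+1}\le K_{\max}\le N^{o(1)}$.*

*(a) With probability tending to one, $\hat K\ge(\kappa^{-2}-o(1))\log^2N$ if $p=1$, and $\hat K\ge c(\log N)^{3p/2}$ if $p\ge2$.*

*(b) Suppose further that $\lambda_N/\log N\to\infty$. Then*
$$H^2(r,\hat q)=O_{\mathbb P}\big(\lambda_N(\log N)^{2p}/N\big).$$
*The squared Hellinger errors of the surrogate likelihood and of both posteriors, averaged under $r$, obey the same bound. If $p=1$, then $\hat K\le(K^0\kappa^{-2}+o_{\mathbb P}(1))\log^2N$. In particular, for $p=K^0=1$,*
$$\hat K/\log^2N\longrightarrow\kappa^{-2}=0.2836\ldots\quad\text{in probability}.$$

Hence the near-parametric rate that [4] gives for the MCLE also holds for the penalized GLLiM estimator, up to logarithmic factors, when $\lambda_N$ is polylogarithmic and dominates $\log N$. The selected order diverges, however, and does not estimate $K^0$.

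The proofs of all four theorems appear in the Appendix.

## IV. Illustrations

The following examples are consequences of the theorems. No simulations are reported.

### A. Linear simulator

Let $\eta=\theta+Z$, with $p=1$ and $Z$ standard normal. One expert is exact, yet BIC asks for at least $(0.2836\ldots-o(1))\log^2N$. In the population limit, the direct posterior has error $e^{-(\kappa+o(1))\sqrt K}$, while GLLiM-BSL has none. In this model, that quantifies the advantage of GLLiM-BSL that [4] observes visually in its examples.

### B. Two noise scales

Let $f(\eta|\theta)=\frac12\mathcal N(\eta;\theta,I)+\frac12\mathcal N(\eta;\theta,0.01I)$, the Gaussian mixture benchmark of [10]. Here $K^0=2$. The population MCLE is exact for all $K\ge2$, whereas the population GLLiM likelihood is biased for every odd $K$.

### C. Uniform noise

Let $\eta=\theta+U$, with $p=1$ and $U$ uniform on $[0,1]$. The best conditional Kullback–Leibler error over $\mathscr M_K$ equals $E_K(1_{[0,1]})$. Indeed, this is a lower bound at each $\theta$, and constant gates with unit slopes achieve it. Theorem 1 therefore also gives the sharp approximation rate for the MCLE class in this example.

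## V. Conclusion

A joint fit pays for the edges of a uniform prior. For one parameter, the price of accuracy $\epsilon$ is asymptotically $\kappa^{-2}\log^2(1/\epsilon)$ experts. This is small enough to preserve near-parametric estimation, and large enough to dominate the order selected for a simple simulator.

Three points remain unresolved here. The exponents in Theorem 2 do not match. For $K^0\ge2$, our bounds on $\hat K$ differ by the factor $K^0$. For the exact BIC penalty, we prove only the lower bound on $\hat K$.

## VI. Appendix

Throughout, $L$ is large and
$$\Lambda=L^{2/3},\qquad x_j=e^{-j\Lambda},\qquad \ell_j=L-j\Lambda,$$
so that $x_je^{-\ell_j}=e^{-L}$. Constants do not depend on $L$, $j$ or the mixture. We write $Z$ for a standard normal variable or vector, and $\Phi$ for the standard normal distribution function.

### A. Upper bounds in Theorems 1 and 2

We construct a mixture $q$ with $\mathrm{KL}(g\|q)\le e^{-L+O(\Lambda)}$ whose number of components is at most
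$$L^2/\kappa^2+O(L^{11/6})\quad(p=1),\qquad O(L^{2p})\quad(p\ge2).\tag{4}$$
Its means lie in $\mathbb T$, and its covariances are diagonal with entries in $[e^{-2L}/(2L),1]$. Taking $L=\kappa\sqrt K-CK^{5/12}$ or $L=cK^{1/(2p)}$ then proves the upper bounds.

The construction stops Brownian motion at a barrier, as in Root's embedding [17]. It then matches moments locally, in the spirit of [7], [11].

**Lemma 1.** *Let $I$ be a compact interval, $0<\delta\le1$, $\omega>0$ and $R\ge1$. Put $P=|I|+2R$ and $m=\lfloor\omega P/(2\pi)\rfloor$. Let $\mathscr T$ be the real trigonometric polynomials of period $P$ and degree at most $m$.*

*(i) Let $F$ be entire, real on $\mathbb R$, and bounded by $M$ on $|\mathrm{Im}\,z|\le\delta$. Then $F$ is within $C_\delta M(Pe^{-\delta\omega}+e^{-R^2/2})$ of an element of $\mathscr T$, uniformly on $I$.*

*(ii) Every finite positive measure on $I$ has the same integrals on $\mathscr T$ as a positive measure on $I$ with at most $m+1$ atoms.*

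*Proof.* Let $I'$ be the $R$-neighbourhood of $I$, and let $\chi(z)=\int_{I'}\mathcal N(z;s,1)\,ds$. For real $x$ and $y$, we have $\sum_{n\in\mathbb Z}\chi(x+nP)=1$ and $|\chi(x+iy)|\le e^{y^2/2}\chi(x)$. On $I$, we have $1-\chi\le e^{-R^2/2}$.

The periodic function $\sum_n(F\chi)(z+nP)$ is therefore bounded by $2M$ on the strip, and is within $2Me^{-R^2/2}$ of $F$ on $I$. Its $n$th Fourier coefficient has modulus at most $2Me^{-2\pi\delta|n|/P}$. Truncation at degree $m$ proves (i).

For (ii), centre $I$ at zero and put $y=\tan(\pi z/P)$. Each element of $\mathscr T$ becomes a polynomial in $y$ of degree at most $2m$, divided by $(1+y^2)^m$. Apply $(m+1)$-point Gauss quadrature to the measure weighted by $(1+y^2)^{-m}$. If the measure already has at most $m+1$ support points, keep it. □

*Step 1: deconvolution.* Choose $\epsilon_0>0$ so that the analytic extension of $g|_{\mathbb T}$, also written $g$, is bounded and has positive real part when $\mathrm{Re}\,z\in[-\epsilon_0,1+\epsilon_0]^p$ and $\|\mathrm{Im}\,z\|_\infty\le\epsilon_0$. Put $s_0=L^{-3/4}$ and
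$$G(y)=\mathbb E\big[g(y+is_0Z)1\{\|s_0Z\|_\infty\le\epsilon_0\}\big]$$
on $[-\epsilon_0,1+\epsilon_0]^p$, with $G=0$ elsewhere. By symmetry, $G$ is real, and $0\le G\le C$.

Let $\tilde g=G*\mathcal N(0,s_0^2I)$, so that $\tilde g\le C$. For $\theta\in\mathbb T$, the value $\tilde g(\theta)$ is an integral of $g$ against a circular complex Gaussian centred at $\theta$. The domain of integration contains the polydisc of radius $\epsilon_0$ about $\theta$. The mean value property gives, on $\mathbb T$,
$$\tilde g=g+O(e^{-\epsilon_0^2/(2s_0^2)})=g+O(e^{-L}).$$

*Step 2: a continuous mixture.* Put $J=\lfloor L/\Lambda\rfloor-1$ and $a_j=\sqrt{2\ell_j}$, and put $s_j=x_j/a_{j-1}$ for $j\ge1$. On the $j$th *block* $[x_{j+1},x_j]\cap[0,\frac12]$, for $0\le j\le J$, define
$$\sigma(x)=\min(x/a_j,\,s_j).$$
Put $\sigma(x)=x/a_J$ on $[0,x_{J+1}]$ and $\sigma(x)=0$ for $x\le0$. Extend by $\sigma(1-x)=\sigma(x)$. The function $\sigma$ is continuous and at most $s_0$.

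Start a $p$-dimensional Brownian motion $B$ from the finite measure $G(y)\,dy$. Stop coordinate $i$ at the first time $t_i\in[0,s_0^2]$ at which $s_0^2-t_i=\sigma(B_i(t_i))^2$. Such a time exists by continuity. Let $\nu$ be the resulting measure of $\mu=(B_i(t_i))_{i\in[p]}$. The strong Markov property, applied to each coordinate given the starting point, gives the identity of measures
$$\tilde g=\int\bigotimes_{i=1}^p\mathcal N\big(\mu_i,\sigma(\mu_i)^2\big)\,\nu(d\mu).\tag{5}$$

A component with $0<\mu_i\le y_i$ for all $i$ puts mass at least $2^{-p}$ on $\prod_i[0,2y_i]$, because $\sigma(\mu_i)\le\mu_i$. Since $\tilde g\le C$,
$$\nu\big(\textstyle\prod_i(0,y_i]\big)\le C\prod_iy_i.\tag{6}$$
The same holds at the other corners of $\mathbb T$.

Discard all $\mu$ outside $[x_{J+1},1-x_{J+1}]^p$. Those outside $(0,1)^p$ contribute nothing to the interior of $\mathbb T$. The others contribute a bounded density of mass $O(x_{J+1})$. The squared $L^2(\mathbb T)$ error is therefore $O(e^{-L+\Lambda})$.

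*Step 3: approximation of the kernel.* Split each block into a *sloped piece*, where $\sigma(\mu)=\mu/a_j$, and a *flat piece*, where $\sigma(\mu)=s_j$. Their mirror images are treated in the same way. For $x\in[0,1]$, set
$$\xi_j(x)=1+x_j^{-1}1\{x\le Lx_j\},\qquad\text{so that}\quad\|\xi_j\|_{L^2[0,1]}\le2\sqrt{L/x_j}.$$
For $\mu$ in block $j$, the kernel $\mathcal N(x;\mu,\sigma(\mu)^2)$ is at most $e^{O(\Lambda)}\xi_j(x)$.

We attach to each piece a space $\mathscr S$ of functions of $\mu$ such that, for each $x\in[0,1]$, the kernel is within
$$e^{O(\Lambda)-\ell_j/2}\,\xi_j(x)\tag{7}$$
of an element of $\mathscr S$, uniformly on the piece. If $x>Lx_j$, the kernel is below $e^{-L}$, and zero will do. Otherwise, we use Lemma 1(i) with $R=2\sqrt L$.

On a sloped piece, put $\mu=e^z$. The kernel is $a_je^{-z}F(z)/\sqrt{2\pi}$, where $F(z)=\exp\{-\ell_j(xe^{-z}-1)^2\}$. For real $y$ and $|\phi|<\pi/4$,
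$$-\mathrm{Re}(ye^{i\phi}-1)^2=-y^2\cos2\phi+2y\cos\phi-1\le\tfrac12(\sec2\phi-1).$$
We may therefore take $\delta=\vartheta_*/2$ and $M=\exp\{\ell_j(\sec\vartheta_*-1)/2\}$. The choice $\omega=\ell_j/c_*$ gives $Me^{-\delta\omega}=e^{-\ell_j/2}$. Also $Me^{-R^2/2}\le e^{-\ell_j/2}$, because $\sec\vartheta_*<4$. Hence (7) holds with $\mathscr S=e^{-z}\mathscr T$ and
$$m\le\ell_j(\Lambda+4\sqrt L)/\kappa^2.$$

On a flat piece, put $\mu=s_jz$ and $F(z)=\exp\{-(x/s_j-z)^2/2\}$. Take $\delta=1$, $M=\sqrt e$, $\omega=L$ and $\mathscr S=\mathscr T$. The $z$-interval has length $O(\sqrt L)$ if $j\ge1$, and $O(L^{3/4})$ if $j=0$. Thus $m=O(L^{3/2})$ or $m=O(L^{7/4})$, respectively.

There are $O(L^{1/3})$ blocks, and $\sum_j\ell_j\Lambda\le L^2/2+L\Lambda$. Summing over both halves of the interval gives
$$\sum_{\text{pieces}}(m+1)\le L^2/\kappa^2+O(L^{11/6}).\tag{8}$$

*Step 4: discretization.* Consider a product of $p$ pieces, from blocks $j_1,\dots,j_p$. Replace the restriction of $\nu$ by a positive atomic measure on the closure of this product, with the same integrals on the tensor product of the spaces $\mathscr S$. For $p=1$, Lemma 1(ii) needs at most $m+1$ atoms; on sloped pieces it is applied to $e^{-z}\nu$. For $p\ge2$, Carathéodory's theorem needs at most $1+\prod_i(2m_i+1)$ atoms. With (8), this gives (4).

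Each $\mathscr S$ contains a positive function that varies by a factor of at most $e^\Lambda$. By (6), the old and new measures thus have mass at most $e^{O(\Lambda)}\prod_ix_{j_i}$. By (7), the replacement changes the density, in $L^2(\mathbb T)$, by at most
$$e^{O(\Lambda)}\prod_ix_{j_i}^{1/2}\sum_ie^{-\ell_{j_i}/2}\le e^{-L/2+O(\Lambda)}.$$
Each new component has probability at most $\sum_i2\Phi(-a_{j_i})\le\sum_ie^{-\ell_{j_i}}$ outside $\mathbb T$. The mass placed there is at most $e^{-L+O(\Lambda)}$.

Sum over the polynomially many products. Since $g$ is bounded below on $\mathbb T$, we obtain a positive combination $q_1$ with $H^2(g,q_1)\le e^{-L+O(\Lambda)}$. Normalizing $q_1$ at most doubles $H$.

Finally, mix in $\mathcal N(0,I)$ with weight $e^{-L}$, so that $g/q\le Ce^L$. The inequality $\mathrm{KL}(g\|q)\le(2+\log\|g/q\|_\infty)H^2(g,q)$ of [2, Lem. 5] completes the construction. □

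### B. Lower bound in Theorem 1

Let $q=\sum_{k\le K}w_k\mathcal N(\mu_k,\sigma_k^2)$ satisfy $H^2(g,q)\le e^{-L}$. We prove that
$$K\ge L^2/\kappa^2-O(L^{7/4}).\tag{9}$$
This is impossible for $L=\kappa\sqrt K+CK^{3/8}$ with $C$ and $K$ large, which gives the lower bound. We may assume that $K\le L^2$.

Define
$$Q(x,t)=\sum_{k:\,\sigma_k^2>t}w_k\,\mathcal N(x;\mu_k,\sigma_k^2-t).$$
Then $Q(\cdot,0)=q$. Away from the *sources* $(\mu_k,\sigma_k^2)$, the function $Q$ is smooth and solves
$$\partial_tQ+\tfrac12\partial_x^2Q=0.\tag{10}$$
We work in domains
$$D=\{(x,t):u<x<v,\ 0<t<x^2/a^2\},\qquad 0<u<v.$$
We call the sides $x=u$ and $x=v$ the *walls*, and the parabolic side the *roof*.

The first lemma localizes the zero-counting argument of Kalai, Moitra and Valiant [8]. We combine it with an oscillating comparison function, as in de la Vallée Poussin's alternation argument.

**Lemma 2.** *Let $U$ be a smooth real solution of (10) on $\{x>0,\,t\ge0\}$. Suppose that no source lies on $\partial D$, and that $W=U-Q$ is positive on the walls and the roof. Then the number of sign changes of $W(\cdot,0)$ in $(u,v)$ is at most twice the number of sources in $D$.*

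*Proof.* We use Sturm's theorem [1]: if a smooth solution of the heat equation between two smooth curves does not vanish on those curves, its number of zeros is finite and nonincreasing in time. Here time runs as $t$ decreases, and the slice at level $t$ is $[\max(u,a\sqrt t),v]$. Near the top of $D$ there are no zeros. It remains to examine the source levels. We merge coincident sources.

At a source level $t_0$, let $h$ be $W$ with the terms having $\sigma_k^2=t_0$ omitted. It is a smooth solution near that level, and equals $W$ above it. By Sard's theorem, we can add an arbitrarily small positive constant to $U$ so that, at every source level, $h(\cdot,t_0)$ has only simple zeros and none at a source. This preserves any given finite set of sign changes at $t=0$.

As $t\uparrow t_0$, we have $W(\cdot,t)\to h(\cdot,t_0)$ in $C^1$ away from the sources, so no zeros are gained there. On a small interval about a source $\mu_k$, write
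$$W=\tilde h-w_k\mathcal N(\cdot;\mu_k,t_0-t),$$
where $\tilde h(\cdot,t)\to h(\cdot,t_0)$ in $C^2$. If $h(\mu_k,t_0)<0$, there are no zeros in this interval. Otherwise, the zeros are those of $\log\tilde h-\log\{w_k\mathcal N(\cdot;\mu_k,t_0-t)\}$, which is strictly convex for $t$ close to $t_0$. Each source in $D$ thus adds at most two zeros. □

**Lemma 3.** *Let $\omega=a^2/(2c_*)$, and define $V(x,t)=\mathbb E(x+i\sqrt tZ)^{-i\omega}$ for $x>0$, using the principal branch. Then $V$ solves (10), $\mathrm{Re}\,V(x,0)=\cos(\omega\log x)$, and $|V|\le2e^{a^2/4}$ for $0\le t\le x^2/a^2$.*

*Proof.* The equation follows by differentiation and Gaussian integration by parts. The value at $t=0$ is immediate. For $t>0$, put $b=x/\sqrt t\ge a$. By Cauchy's theorem, for any $\alpha\ge1$,
$$|V|=\frac b{\sqrt{2\pi}}\left|\int_{\mathbb R}(\alpha+iy)^{-i\omega}e^{b^2(\alpha-1+iy)^2/2}\,dy\right|.$$
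The integrand has modulus $\exp\{\omega\arctan(y/\alpha)+b^2((\alpha-1)^2-y^2)/2\}$, which is smaller at $-y$ than at $y>0$.

Choose $\vartheta\in(0,\pi/2)$ with $2\omega\cos^2\vartheta=b^2\sin\vartheta$, and set
$$\alpha=\tfrac12(1+\sec\vartheta),\qquad\beta=\tfrac12\tan\vartheta.$$
The function $\omega\arctan(y/\alpha)$ is concave for $y\ge0$. At $y=\beta$, it has value $\omega\vartheta/2$ and slope $\omega\cos\vartheta=b^2\beta$. Bound it by this tangent and integrate. Since $(\alpha-1)^2-\beta^2=(1-\sec\vartheta)/2$, we obtain
$$|V|\le2\exp\{\omega\vartheta/2-b^2(\sec\vartheta-1)/4\}.$$
The inequality $\vartheta\cos\vartheta\le c_*$ gives $\omega\vartheta/2\le(a^2/4)\sec\vartheta$. As $b\ge a$, the exponent is at most $a^2/4$. □

*Step 1: choice of domain.* Put $S=L^{3/4}$, and fix $j\ge1$ with $\ell=\ell_j\ge2S$. Since $K\le L^2$, we can choose
$$a\in\big[\sqrt{2(\ell-S)}-1,\sqrt{2(\ell-S)}\big]\quad\text{with}\quad\min_k|a-\mu_k/\sigma_k|\ge L^{-3}.$$
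Then $\ell-2S\le a^2/2\le\ell-S$ and $a^2\ge S$.

The set where $q>4\sup g$ has measure $O(e^{-L})=o(x_{j+1})$. We can therefore choose $u\in[x_{j+1},2x_{j+1}]$ and $v\in[x_j/2,x_j]$ so that
$$q(x)\le C,\qquad\min_k|x-\mu_k|\ge xL^{-3},\qquad x\in\{u,v\}.$$
No source lies on $\partial D$. In the next two steps, for a term of $Q$, we write $y=x-\mu_k$ and $\tau=\sqrt{\sigma_k^2-t}$.

*Step 2: $Q\le CL^3$ on the walls.* Let $\tau'=\min\{\sigma_k,\max(\tau,|y|)\}$. The density $\mathcal N(y;0,\tau^2)$ increases with $\tau$ on $(0,|y|]$, and $\sigma_k\le\tau+\sqrt t$. Hence
$$\mathcal N(y;0,\tau^2)\le\mathcal N(y;0,\tau'^2)\le\frac{\sigma_k}{\tau'}\mathcal N(y;0,\sigma_k^2)\le\Big(1+\frac{\sqrt t}{|y|}\Big)\mathcal N(y;0,\sigma_k^2).$$
On the walls, $\sqrt t\le x\le L^3|y|$. Summation gives $Q\le(1+L^3)q(x)$.

*Step 3: $Q=o(1)$ on the roof.* Here $x=a\sqrt t$, and
$$L^{-3}x/a\le L^{-3}\sigma_k\le|\mu_k-a\sigma_k|\le|y|+a\tau.$$
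Thus $\max(\tau,|y|)\ge xL^{-5}$. Since $x\ge e^{-L}$, the terms with $|y|\ge L\tau$ contribute at most $L^6e^{L-L^2/2}$ in total.

For the other terms, $\tau\ge xL^{-6}$. The Cauchy–Schwarz inequality gives
$$\mu_k\le a\sqrt t+|y|\le\sigma_k\zeta,\qquad\zeta=(a^2+y^2/\tau^2)^{1/2}\in[1,2L].$$
Therefore $\Phi(-\mu_k/\sigma_k)\ge ce^{-\zeta^2/2}/L$, and
$$\mathcal N(y;0,\tau^2)\le CL^7x^{-1}e^{a^2/2}\,\Phi(-\mu_k/\sigma_k).$$
The weights are positive, and
$$\sum_kw_k\Phi(-\mu_k/\sigma_k)=\int_{-\infty}^0q\le H^2(g,q)\le e^{-L}.$$
Since $x^{-1}\le e^{L-\ell+\Lambda}$, these terms contribute at most $CL^7e^{\Lambda-S}=o(1)$.

*Step 4: the comparison function.* Let $g_n$ be the Taylor polynomial of $g$ at $0+$, of degree $n=\lceil2L^{1/3}\rceil$. Then $|g-g_n|\le e^{-L}$ on $[0,x_1]$. The function $U_0(x,t)=\mathbb E\,g_n(x+i\sqrt tZ)$ is a real solution of (10). On $\bar D$, for $k\le n\le a^2$,
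$$\mathbb E|x+i\sqrt tZ|^k\le x^k(1+\sqrt k/a)^k\le(2x)^k.$$
The Taylor coefficients grow at most geometrically, so $U_0=g(0)+o(1)$ on $\bar D$.

Next, define the positive solution
$$U_1=L^4\exp\Big(2-\frac xu-\frac t{2u^2}\Big)+L^4\exp\Big(\frac{a^2x}v-\frac{a^4t}{2v^2}-\frac{a^2}2\Big),$$
which is at least $L^4$ on both walls. Put $\rho=e^{-a^2/4}/L$ and
$$W=U_0+U_1+\rho\,\mathrm{Re}\,V-Q.$$
Lemma 3 gives $\rho|V|\le2/L$ on $\bar D$. By Steps 2 and 3, $W$ is positive on the walls and the roof.

*Step 5: alternation.* For $x\in[Lu,v/8]$,
$$U_1(x,0)\le L^4(e^{2-L}+e^{-3a^2/8})=o(\rho).$$
Hence, uniformly on this range,
$$W(x,0)=g(x)-q(x)+\rho\cos(\omega\log x)+o(\rho).$$

Consider the maximal intervals on which $|\cos(\omega\log x)|\ge1/2$ that lie entirely within this range. Since $\omega\le2L$, each has length at least $u\ge x_{j+1}$. Each therefore contains a point where
$$(\sqrt g-\sqrt q)^2\le e^{-L}/x_{j+1}=e^{\Lambda-\ell}.$$
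At that point, $|g-q|\le Ce^{(\Lambda-\ell)/2}=o(\rho)$, because $\rho\ge e^{(S-\ell)/2}/L$. So $W$ has the sign of the cosine there.

It follows that $W(\cdot,0)$ has at least $\omega(\Lambda-\log(32L))/\pi-3$ sign changes. We have $\omega\ge(\ell_j-2S)/c_*$. By Lemma 2, the interval $(x_{j+1},x_j)$ contains at least
$$(\ell_j-2S)\big(\Lambda-\log(32L)\big)/\kappa^2-2$$
component means.

Summing over $j$ gives $L^2/(2\kappa^2)-O(L^{7/4})$ means near $0$. The reflected argument gives as many near $1$, which proves (9). □

### C. Lower bound in Theorem 2

Suppose that $H^2(g,q)\le e^{-L}$. We show that $K\ge cL^{3p/2}$. Define
$$\Xi(\theta)=\prod_{i=1}^p\theta_i^{-1}1\{e^{-L/(20p)}\le\theta_i\le1\}.$$
Since $\Xi\le e^{L/20}$ and $\int|g-q|\le2e^{-L/2}$,
$$\int\Xi q\ge\int\Xi g-o(1)\ge cL^p.$$
It suffices to show that each component contributes $O(L^{-p/2})$ to this integral. This is clear if its weight $w$ is at most $e^{-L/2}$.

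Otherwise, let $\mu_i$ and $\sigma_i$ be its marginal means and standard deviations. The bound $w\Phi(-\mu_i/\sigma_i)\le e^{-L}$ gives $\mu_i/\sigma_i\ge\sqrt{0.8L}$. By Chebyshev's inequality, at least half of the component's mass lies in $\prod_i[\mu_i-\sqrt{2p}\,\sigma_i,\mu_i+\sqrt{2p}\,\sigma_i]$. As $q\le2g+2(\sqrt g-\sqrt q)^2$, we get $w/2\le C\prod_i\sigma_i+2e^{-L}$. Hence $w\le CL^{-p/2}\prod_i\mu_i$.

Split the integral according to whether $\theta_i\ge\mu_i/2$ for all $i$. The contribution of the component is at most
$$2^pw\big/\textstyle\prod_i\mu_i+pe^{L/20}e^{-L/10}=O(L^{-p/2}).\qquad\square$$

### D. Proof of Theorem 3

*Existence.* Take a minimizing sequence $q^{(n)}$. Along a subsequence, the weights converge, and each component either converges to a nondegenerate Gaussian or tends to zero in measure on bounded sets. Since $\mathbb E_rq^{(n)}\le\sup r<\infty$, the positive parts of $\log q^{(n)}$ are uniformly integrable under $r$. By Fatou's lemma, the limiting sub-probability mixture has an expected log-density at least as large as the supremum. Normalizing it gives a minimizer.

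*(a)* Replacing every expert by the true one preserves $q_\theta$ and removes the second term of (2). Hence $q_K(\eta|\theta)=f(\eta|\theta)$ and $\mathrm{KL}(r\|q_K)=E_K(1_{\mathbb T})$. By the chain rule, this also bounds the mean error of the direct posterior from above.

For the lower bound, $r(\cdot|\eta)$ is regular for each $\eta$. By Theorem 1, the sets
$$\big\{\eta:\log E_K(r(\cdot|\eta))\ge-\kappa\sqrt K-nK^{5/12}\text{ for all }K\big\},\qquad n\in\mathbb N,$$
cover $\mathbb R^d$. One of them has positive probability, and we integrate over it.

*(b)* First, $q_K$ has exactly $K$ distinct components of positive weight. Otherwise, $(1-\epsilon)q_K+\epsilon\phi\in\mathscr Q_K$ for every Gaussian density $\phi$. Optimality and monotone convergence, as $\epsilon\downarrow0$, give $\int(r/q_K)\phi\le1$. Letting $\phi$ concentrate gives $r\le q_K$ in the interior of $\mathbb T\times\mathbb R^d$. This is impossible, because $q_K$ has positive mass outside that set.

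Now suppose that $q_K(\cdot|\theta)=f(\cdot|\theta)$ for almost all $\theta\in\mathbb T$. Distinct Gaussian densities are linearly independent [21], and distinct experts give distinct densities at almost every $\theta$. Thus $q_K$ uses only the true experts.

Let $h_k$ be the weighted sum of the $\theta$-marginals of the components that use expert $k$. Then $h_k=\gamma_k\sum_lh_l$ on $\mathbb T$. With the true gating parameters of (1), this gives
$$h_k(\theta)\,w_l\mathcal N(\theta;c_l,\Gamma_l)=h_l(\theta)\,w_k\mathcal N(\theta;c_k,\Gamma_k)$$
on $\mathbb T$, and everywhere by analyticity. Multiplication by a fixed Gaussian keeps distinct Gaussians distinct. By linear independence, $h_k$ and $h_l$ have equally many components. Hence $K^0$ divides $K$.

*(c)* Each density $\gamma_k1_{\mathbb T}/\int_{\mathbb T}\gamma_k$ is regular. Approximate it with $\lfloor K/K^0\rfloor$ components, and attach the $k$th expert to each of them. Mix the results with weights $\int_{\mathbb T}\gamma_k$. By joint convexity, the divergence from $r$ is at most the largest of the $K^0$ approximation errors. Apply Theorems 1 and 2, and then (2). □

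### E. Proof of Theorem 4

Put $\mathcal L(q)=\sum_j\log(q/r)(\theta_j,\eta_j)$. We use a standard bracketing argument (cf. [6]).

For $K\le N$, there are at most $N^{CK}$ functions $\bar q$, each with $\int\bar q\le1+1/N$, such that every $q\in\mathscr Q_{K,N}$ lies below one of them. To construct them, round the weights up to multiples of $N^{-3}$, and round the means and covariances on a grid of mesh $N^{-10}$. Then inflate the covariances by the factor $1+N^{-2}$, and multiply the resulting function by $1+CN^{-2}$.

For each such function,
$$\mathbb E\,e^{\mathcal L(\bar q)/2}=\Big(\int\sqrt{r\bar q}\Big)^N\le\exp\big\{\tfrac12-\tfrac N2H^2(r,\bar q)\big\}.$$
Also $H^2(r,q)\le2H^2(r,\bar q)+2/N$ when $q\le\bar q$. By Markov's inequality and a union bound, with probability tending to one,
$$\mathcal L(q)\le CK\log N-\tfrac N2H^2(r,q)\tag{11}$$
for all $K\le K_{\max}$ and all $q\in\mathscr Q_{K,N}$.

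Use the construction in the proof of Theorem 3(c), with $L=\log N+C(\log N)^{2/3}$ in Section VI-A. It gives $q^\circ\in\mathscr Q_{K_N,N}$ with $\mathrm{KL}(r\|q^\circ)\le1/N$. Here $K_N=O((\log N)^{2p})$, and $K_N\le(K^0\kappa^{-2}+o(1))\log^2N$ when $p=1$. Since $\mathbb E\mathcal L(q^\circ)\ge-1$ and $\mathbb Ee^{\mathcal L(q^\circ)}\le1$, we have $\mathcal L(q^\circ)=O_{\mathbb P}(1)$.

Comparing $(\hat K,\hat q)$ with $(K_N,q^\circ)$ in (3), and using (11), gives
$$\tfrac N2H^2(r,\hat q)+(\lambda_N-C\log N)\hat K\le\lambda_NK_N+O_{\mathbb P}(1).\tag{12}$$

As $\hat K$ and $\lambda_N$ are at most $N^{o(1)}$, inequality (12) implies that
$$H^2(1_{\mathbb T},\hat q_\theta)\le H^2(r,\hat q)\le N^{-1+o(1)}$$
with probability tending to one. Part (a) follows from (9) and Section VI-C. If $\lambda_N/\log N\to\infty$, then (12) gives the bounds on $H^2(r,\hat q)$ and $\hat K$ in (b).

Finally, replacing one marginal of $\hat q$ by the corresponding marginal of $r$ moves $\hat q$ by at most $H(r,\hat q)$. By the triangle inequality, either conditional has root mean squared Hellinger error at most $2H(r,\hat q)$. Applying the same argument to the joint density $1_{\mathbb T}(\theta)\hat q(\eta|\theta)$ gives the bound $4H(r,\hat q)$ for the GLLiM-BSL posterior. □

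## References

[1] S. Angenent, "The zero set of a solution of a parabolic equation," *Journal für die reine und angewandte Mathematik*, vol. 390, pp. 79–96, 1988.

[2] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: exponential bounds and rates of convergence," *Bernoulli*, vol. 4, pp. 329–375, 1998.

[3] A. Deleforge, F. Forbes, and R. Horaud, "High-dimensional regression with Gaussian mixtures and partially-latent response variables," *Statistics and Computing*, vol. 25, pp. 893–911, 2015.

[4] F. Forbes, H. D. Nguyen, and T. Nguyen, "Bayesian likelihood free inference using mixtures of experts," in *International Joint Conference on Neural Networks*, 2024.

[5] F. Forbes, H. D. Nguyen, T. T. Nguyen, and J. Arbel, "Summary statistics and discrepancy measures for ABC via surrogate posteriors," *Statistics and Computing*, vol. 32, 2022.

[6] C. R. Genovese and L. Wasserman, "Rates of convergence for the Gaussian mixture sieve," *The Annals of Statistics*, vol. 28, pp. 1105–1127, 2000.

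[7] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *The Annals of Statistics*, vol. 29, pp. 1233–1263, 2001.

[8] A. T. Kalai, A. Moitra, and G. Valiant, "Efficiently learning mixtures of two Gaussians," in *ACM Symposium on Theory of Computing*, 2010.

[9] W. Kruijer, J. Rousseau, and A. van der Vaart, "Adaptive Bayesian density estimation with location-scale mixtures," *Electronic Journal of Statistics*, vol. 4, pp. 1225–1257, 2010.

[10] J.-M. Lueckmann, J. Boelts, D. Greenberg, P. Goncalves, and J. Macke, "Benchmarking simulation-based inference," in *International Conference on Artificial Intelligence and Statistics*, 2021.

[11] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913, 2024.

[12] D. J. Newman, "Rational approximation to |x|," *Michigan Mathematical Journal*, vol. 11, pp. 11–14, 1964.

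[13] H. D. Nguyen, "Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures," arXiv:2604.10899, 2026.

[14] H. D. Nguyen, T. Nguyen, J. Westerhout, and X. Guo, "Approximation rates for finite mixtures of location-scale models and fast least-squares estimators," arXiv:2508.10612, 2025.

[15] A. Norets, "Approximation of conditional densities by smooth mixtures of regressions," *The Annals of Statistics*, vol. 38, pp. 1733–1766, 2010.

[16] G. Papamakarios and I. Murray, "Fast ε-free inference of simulation models with Bayesian conditional density estimation," in *Advances in Neural Information Processing Systems*, 2016.

[17] D. H. Root, "The existence of certain stopping times on Brownian motion," *The Annals of Mathematical Statistics*, vol. 40, pp. 715–718, 1969.

[18] "Sharp Gaussian approximation on the line," arXiv:2612.31705, 2026.

[19] H. Stahl, "Best uniform rational approximation of $x^\alpha$ on [0,1]," *Acta Mathematica*, vol. 190, pp. 241–306, 2003.

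[20] L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman, "Exponential node clustering at singularities for rational approximation, quadrature, and PDEs," *Numerische Mathematik*, vol. 147, pp. 227–254, 2021.

[21] S. J. Yakowitz and J. D. Spragins, "On the identifiability of finite mixtures," *The Annals of Mathematical Statistics*, vol. 39, pp. 209–214, 1968.
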